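\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EFone}{\textup{EF1}}
\newcommand{\PO}{\textup{PO}}
\newcommand{\sz}[1]{\lVert #1\rVert}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\enspace}

\title{\bfseries Fair Division with Bounded Curvature:\\ The Two-Agent Threshold for EF1 and PO\\ up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to additive two strictly increasing submodular valuations can be while admitting no allocation that is both envy-free up to one good (\EFone) and Pareto optimal (\PO). Teh (2026) proved that the smallest such instance has eight goods. We show that if both valuations have curvature at most $c\in(0,1)$, then the smallest such instance has
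\[
\frac{3}{2c}+\log_3\frac1c+O(1)
\]
goods. The construction and the lower bound agree in both the linear and the logarithmic term. Thus counterexamples exist at every positive curvature, and we also show that eight goods suffice exactly when $c>1-1/\sqrt2$. Finally, the threshold governs computational complexity. For two such agents and $m$ goods, curvature at most $3/(2m)$ guarantees an \EFone{} and \PO{} allocation. For every fixed $\beta>0$, deciding existence at curvature at most $(3/2+\beta)/m$ is $\Sigma_2^p$-complete when the valuations are given by circuits.
\end{abstract}

\section{Introduction}

When indivisible goods are divided, one would like the outcome to be both fair and efficient. The usual benchmarks are \emph{envy-freeness up to one good} (\EFone) and \emph{Pareto optimality} (\PO). Under additive valuations the two can always be met together~\cite{CKMPSW19}. Under submodular valuations they cannot, even for two agents, as shown by Mackenzie and Suzuki~\cite{MS26} and by Chandramouleeswaran and Nimbhorkar~\cite{CN26}.

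In those counterexamples, a valuable good can become worthless in the presence of other goods. Teh~\cite{Teh26} excluded this by requiring all marginal values to be positive, and proved that the smallest two-agent counterexample then has exactly eight goods. That instance is still far from additive: one good has marginal values ranging from $25$ down to $1$. The standard measure of this decay is \emph{curvature}~\cite{CC84}. A submodular valuation has curvature at most $c$ if every good always retains at least a $1-c$ fraction of its stand-alone value. Additive valuations have curvature $0$, and Teh's instance has curvature $24/25$. We ask what happens in between:
\begin{quote}
\emph{How many goods are needed to make \EFone{} and \PO{} incompatible for two agents whose valuations have curvature at most $c$?}
\end{quote}

Our first contribution answers this question up to an absolute additive constant. Let $m^*(c)$ be the least number of goods in a two-agent instance that has strictly increasing submodular valuations of curvature at most $c$ and no \EFone{} and \PO{} allocation.

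\begin{theorem}\label{thm:main}
Uniformly over $c\in(0,1)$,
\[
m^*(c)=\frac{3}{2c}+\log_3\frac1c+O(1).
\]
Moreover, with $n=\lfloor 1/(2c-c^2)\rfloor+1$,
\begin{equation}\label{eq:explicit}
3n+2\le m^*(c)\le 3n+1+\lceil\log_3(n+1)\rceil .
\end{equation}
In particular, $m^*(c)=8$ if $c>1-1/\sqrt2$, and $m^*(c)\ge11$ otherwise.
\end{theorem}

So no positive bound on curvature restores compatibility, and the curvature of the eight-good counterexample can be lowered from $0.96$ to any value above $1-1/\sqrt2\approx0.293$, but no further. The two terms of the threshold have different sources. A counterexample needs three groups of about $1/(2c)$ goods each, so that the small losses allowed by curvature add up to the value of a whole good. If these groups are close to their minimum size, it also needs a fourth group with goods at every scale of value, and consecutive scales can differ by a factor of essentially at most three.

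Our second contribution shows that the existence problem becomes hard as soon as it stops being trivial. For two agents with strictly increasing submodular valuations on $m$ goods, the answer is always yes at curvature at most $3/(2m)$. For every fixed $\beta>0$, the problem is $\Sigma_2^p$-complete at curvature at most $(3/2+\beta)/m$, for valuations given by circuits.

The construction is in Section~\ref{sec:construction}. Sections~\ref{sec:linear} and~\ref{sec:log} prove the linear and the logarithmic part of the lower bound, and Section~\ref{sec:hardness} gives the reduction.

\subsection{Related Work}

\EFone{} allocations exist for all monotone valuations~\cite{LMMS04}; the notion was made explicit by Budish~\cite{Budish11}. Compatibility with \PO{} holds for additive valuations~\cite{CKMPSW19}, for matroid-rank valuations~\cite{BCIZ21} and their common-weight generalization~\cite{MS26}, and for one submodular agent together with identical additive agents~\cite{CN26}. For two submodular agents who may have zero marginals, Chandramouleeswaran and Nimbhorkar~\cite{CN26} show that the smallest counterexample has six goods, and that it has $4k+2$ goods when $k$ deletions are allowed. We are not aware of an earlier threshold in terms of curvature.

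The closest work is that of Teh~\cite{Teh26}, and our lower bound starts from its method: choose for each agent a most valuable bundle at which she violates \EFone{}, and study the four cells cut out by the two bundles. A similar decomposition appears in the revised version of~\cite{CN26}. Teh bounds the cell sizes by $1,2,2,3$. We show that three of the cells grow linearly in $1/c$. The logarithmic term requires a different argument, which examines Pareto-optimal allocations far from the two chosen bundles.

On the computational side, deciding whether an \EFone{} and \PO{} allocation exists is NP-hard for three agents with coverage valuations~\cite{CN26}, and for three submodular agents with only eight zero-marginal agent--good pairs~\cite{Teh26}. For exact envy-freeness and \PO, Bu and Tao~\cite{BT26} prove $\Sigma_2^p$-completeness for two agents with monotone valuations.

\section{Preliminaries}

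There are two agents and a set $M$ of $m$ goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. An \emph{allocation} is a partition $(X,Y)$ of $M$, where agent~1 receives $X$ and agent~2 receives $Y$. We write $Z+g$ and $Z-g$ for adding and deleting a good, and $a^+$ for $\max\{a,0\}$. For disjoint $E,Z\subseteq M$, let $v(E\mid Z)=v(E\cup Z)-v(Z)$. A valuation is \emph{strictly increasing} if all marginals $v(g\mid Z)$ are positive, and \emph{submodular} if $v(g\mid Z)$ does not increase as $Z$ grows.

\begin{definition}[\EFone{} and Pareto notions]
A bundle $Z\ne M$ is \emph{violating} for agent $i$ if $v_i(Z)<v_i((M\setminus Z)-g)$ for all $g\in M\setminus Z$. An allocation is \EFone{} if neither agent's bundle is violating for her. An allocation is \emph{dominated} if another one is at least as good for both agents and better for one, and \emph{strictly dominated} if another one is better for both. It is \PO{} if it is not dominated.
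\end{definition}

\begin{definition}[Curvature]
A submodular valuation $v$ has \emph{curvature at most $c$} if $v(g\mid Z)\ge(1-c)\,v(\{g\})$ whenever $g\notin Z$.
\end{definition}

Throughout, $c\in(0,1)$ and
\[
\lambda=1-c,\qquad \nu=\frac1{1-\lambda^2}=\frac1{2c-c^2}=\frac1{2c}+O(1).
\]
Note that $1/(2\nu)\le c\le1/\nu$. The \emph{weight} of a set $E$ for agent $i$ is $w_i(E)=\sum_{g\in E}v_i(\{g\})$. If $v_i$ is submodular with curvature at most $c$, then
\begin{equation}\label{eq:curv}
\lambda w_i(E)\le v_i(E\mid Z)\le w_i(E)\qquad\text{for all disjoint }E,Z.
\end{equation}

In every section, $M$ is partitioned into four cells $P,Q,R,S$. The \emph{mirror image} of a statement or an allocation is obtained by exchanging the two agents and exchanging $Q$ with $R$.

\section{A Counterexample at Every Positive Curvature}\label{sec:construction}

We begin with the upper bound. Each good is given an integer size, and both agents value a bundle at roughly its total size. For every way of splitting the total size, we select one allocation that is best possible for both agents and is not \EFone{}. We then break ties so that only the selected allocations are \PO.

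\begin{theorem}\label{thm:construction}
For every integer $n>\nu$, there is a two-agent instance with $3n+1+\lceil\log_3(n+1)\rceil$ goods and strictly increasing submodular valuations of curvature at most $c$ in which every \EFone{} allocation is strictly dominated.
\end{theorem}

Note that $n\ge2$. Let $|Q|=|R|=n$ and $|S|=n+1$, and give each of these goods size~$1$. The goods of $P$ have sizes $2,6,18,\dots$, with the last one truncated so that the total is $n$. The first $i$ untruncated sizes sum to $3^i-1$, so $|P|=\lceil\log_3(n+1)\rceil$. Write $\sz Z$ for the total size of $Z$. Thus $\sz M=4n+1$.

For $\mu\in(0,1)$, put $\varepsilon=1/\mu-1$ and $\gamma=1-\mu$. The quantity $\varepsilon(n-1)+\gamma n=1+(n-1)/\mu-\mu n$ decreases in $\mu$ and equals $1$ at $\mu=\sqrt{1-1/n}$. Since $n>\nu$, this root exceeds $\lambda$. Taking $\mu$ slightly below it, we obtain $\mu>\lambda$, $\varepsilon<1$, and
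\begin{equation}\label{eq:mu}
1<\varepsilon(n-1)+\gamma n<1+\varepsilon .
\end{equation}
Define the \emph{losses} and the \emph{base valuations} by
\begin{align*}
L_1(Z)&=\varepsilon\bigl(n-|Z\cap(Q\cup S)|\bigr)^++\gamma\bigl(\sz{Z\cap(P\cup R)}-n\bigr)^+,\\
L_2(Z)&=\varepsilon\bigl(n-|Z\cap(R\cup S)|\bigr)^++\gamma\bigl(\sz{Z\cap(P\cup Q)}-n\bigr)^+,\\
u_i(Z)&=\sz Z+\varepsilon n-L_i(Z).
\end{align*}
Ties between bundles of equal size can be broken arbitrarily, by the standard device of adding a small concave term.

\begin{lemma}\label{lem:ties}
For all sufficiently small $\eta>0$ and every $\varphi_i:2^M\to[0,2]$, the valuation
\[
v_i(Z)=u_i(Z)+\eta\bigl(\varphi_i(Z)-\varphi_i(\varnothing)-2\sz Z^2\bigr)
\]
is strictly increasing and submodular with curvature at most $c$. It preserves every strict comparison made by $u_i$, and it ranks bundles of equal size and equal loss according to $\varphi_i$.
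\end{lemma}

\begin{proof}
We have $u_1(\varnothing)=0$. The function $u_1$ is a sum of concave functions of nonnegative additive functions, so it is submodular. Its marginals lie in $[1,1/\mu]$ for goods of $Q\cup S$, and in $[\mu\sz g,\sz g]$ for $g\in P\cup R$. Hence $u_1$ is strictly increasing with curvature at most $1-\mu<c$, and so is $u_2$.

The second difference $F(Z+g+h)-F(Z+g)-F(Z+h)+F(Z)$ is at most $4$ for $F=\varphi_i$ and equals $-4\sz g\sz h\le-4$ for $F=-2\sz\cdot^2$. Thus $v_i$ is submodular. Positivity of marginals, the curvature bound, and the strict comparisons amount to finitely many strict inequalities, which persist for small $\eta$. The last claim is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
\proofpart{Selected allocations.}
For $0\le j\le n$, let $P_j$ be the shortest initial segment of $P$ with $\sz{P_j}\ge j$. If $P_j$ has $i\ge1$ goods, then $3^{i-1}-1<j$. Hence
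\begin{equation}\label{eq:small}
\sz g\le2\cdot3^{i-1}\le2j\qquad\text{for all }g\in P_j.
\end{equation}
Fix a set $D_j\subseteq S$ of $\sz{P_j}-j$ goods, and let
\[
X_j=Q\cup(P\setminus P_j)\cup D_j,\qquad Y_j=R\cup P_j\cup(S\setminus D_j).
\]
Then $\sz{X_j}=2n-j$ and $L_1(X_j)=L_2(Y_j)=0$. We select the allocations $(X_j,Y_j)$. For each $0\le\ell<n$, we also select one allocation in which agent~1's bundle consists of $\ell$ goods of $Q$. Finally, we select the mirror images of all these allocations. There is now exactly one selected allocation for each size $0,\dots,4n+1$ of agent~1's bundle.

In a selected allocation, each agent's bundle minimizes her loss among bundles of its size. This is clear for $(X_j,Y_j)$. If agent~1 holds $\ell<n$ goods of $Q$, the losses are $\varepsilon(n-\ell)$ and $\gamma(n-\ell)$. The first is unavoidable at size $\ell$. The second is unavoidable at size $4n+1-\ell$, because $\sz{R\cup S}=2n+1$.

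Call the bundles $(R\cup S)-g$, for $g\in R\cup S$, \emph{tempting} for agent~1, and call their mirror images tempting for agent~2. They have size $2n$ and zero loss. Let $\varphi_i$ equal $2$ on agent $i$'s tempting bundles, $1$ on her bundles in selected allocations, and $0$ elsewhere. Let $v_1,v_2$ be given by Lemma~\ref{lem:ties}.

\proofpart{No selected allocation is \EFone.}
By symmetry, it suffices to treat those in which agent~1's bundle has size at most $2n$. The bundle $X_0=P\cup Q$ is violating, since every deletion from its complement leaves a tempting bundle. By monotonicity, all subsets of $X_0$ are violating as well.

Now let $j\ge1$. By~\eqref{eq:mu},
\[
L_1(Y_j)=\varepsilon(\sz{P_j}-j-1)^++\gamma\sz{P_j}\le\varepsilon(n-2)+\gamma n<1 .
\]
Since $\sz{Y_j}-\sz{X_j}=2j+1$, we get $u_1(Y_j)-u_1(X_j)>2j$. Deleting a good of $P_j\cup R$ lowers $u_1$ by at most $2j$, by~\eqref{eq:small}. Deleting a good of $S$ lowers it by at most $1+\varepsilon<2j$. Hence $X_j$ is violating under $u_1$, and therefore under $v_1$.

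\proofpart{All other allocations are strictly dominated.}
Suppose that $(X,Y)$ is not selected. If neither agent holds a bundle that is tempting for her, then $\varphi_1(X)=\varphi_2(Y)=0$. Both agents then strictly prefer the selected allocation with the same sizes.

Otherwise, by symmetry, $X=(R\cup S)-g$ and $Y=(P\cup Q)+g$. Here $\sz Y=2n+1$, and $L_2(Y)=\varepsilon(n-1)+\gamma n>1$ by~\eqref{eq:mu}. Therefore
\[
u_1(X)=2n+\varepsilon n<u_1(Q\cup S),\qquad u_2(Y)<2n+\varepsilon n=u_2(P\cup R),
\]
and $(Q\cup S,P\cup R)$ strictly dominates $(X,Y)$.
\end{proof}

\section{Existence below the Linear Term}\label{sec:linear}

We next show that none of the cells $Q,R,S$ of the construction can be made smaller. In this section and the next, fix two strictly increasing submodular valuations of curvature at most $c$ that admit no \EFone{} and \PO{} allocation.

We first recall the setup of Teh~\cite[Section~4]{Teh26}. Clearly $m\ge2$, so the empty bundle is violating for both agents. Let $A_i$ be a most valuable violating bundle of agent $i$, and put $f_i(Z)=v_i(Z)-v_i(A_i)$. A bundle with $f_i>0$ is not violating for agent $i$. Consequently,
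\begin{equation}\label{eq:block}
\text{no allocation $(X,Y)$ has both $f_1(X)>0$ and $f_2(Y)>0$,}
\end{equation}
since a \PO{} allocation at least as good for both agents would be \EFone{}. For $g\notin A_i$, the function $f_i$ is positive on $A_i+g$ and on $(M\setminus A_i)-g$. By~\eqref{eq:block} and monotonicity, each such set for agent~1 meets each such set for agent~2. Teh~\cite[Lemmas~4.2 and~4.3]{Teh26} deduces from this that the cells
\[
P=A_1\cap A_2,\qquad Q=A_1\setminus A_2,\qquad R=A_2\setminus A_1,\qquad S=M\setminus(A_1\cup A_2)
\]
have cardinalities $p\ge1$, $q\ge2$, $r\ge2$, and $s\ge3$, respectively.

\begin{theorem}\label{thm:linear}
We have $q>\nu$, $r>\nu$, and $s>\nu+1$. Hence $m\ge3\lfloor\nu\rfloor+5$.
\end{theorem}

\begin{proof}
We have $f_2(P\cup R)=0$. The choice of $A_2$ and~\eqref{eq:block} give
\begin{align}
f_2((Q\cup S)-g)&>0 &&(g\in Q\cup S),\label{eq:b}\\
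f_2((R\cup S)-g)&\le0 &&(g\in R\cup S),\label{eq:c}\\
f_2((P\cup Q)+g)&\le0 &&(g\in R\cup S).\label{eq:d}
\end{align}
Write $v=v_2$ and $w=w_2$. For $g\in Q$ and $h\in R$,
\begin{equation}\label{eq:chainQ}
\begin{split}
\lambda^2w(Q)&\le\lambda v(Q\mid P+h)\le\lambda v(R-h\mid P+h)\le\lambda w(R-h)\\
&\le v(R-h\mid S)<v(Q-g\mid S)\le w(Q-g).
\end{split}
\end{equation}
The second step is~\eqref{eq:d}, the fifth combines \eqref{eq:b} and~\eqref{eq:c}, and the others are~\eqref{eq:curv}. Taking $g$ to be a heaviest good of $Q$ gives $\lambda^2<1-1/q$, that is, $q>\nu$. The mirror image gives $r>\nu$.

Similarly, for $g,g',h\in S$ with $g\ne g'$,
\begin{equation}\label{eq:chainS}
\begin{split}
\lambda^2w(S-h)&\le\lambda v(S-h\mid R)\le\lambda v(P\mid R)\le\lambda w(P)\\
&\le v(P\mid Q+g)<v(S-g-g'\mid Q+g)\le w(S-g-g').
\end{split}
\end{equation}
Here the second step is~\eqref{eq:c}, and the fifth combines \eqref{eq:b} and~\eqref{eq:d}. Taking $h$ to be a lightest good of $S$ and $g,g'$ the two heaviest gives $\lambda^2(s-1)<s-2$, that is, $s-1>\nu$.
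\end{proof}

Theorems~\ref{thm:construction} and~\ref{thm:linear} prove~\eqref{eq:explicit}. They also give the last assertion of Theorem~\ref{thm:main}, because $\nu<2$ exactly when $c>1-1/\sqrt2$.

\section{The Logarithmic Term Is Necessary}\label{sec:log}

The argument so far requires only one good in $P$. We now show that the geometric sequence in the construction cannot be avoided, which completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:log}
Every two-agent instance with strictly increasing submodular valuations of curvature at most $c$ and no \EFone{} and \PO{} allocation has at least $3\nu+\log_3\nu-O(1)$ goods.
\end{theorem}

The proof has three stages. If $q,r,s$ are close to $\nu$, then the chains \eqref{eq:chainQ} and~\eqref{eq:chainS} are nearly tight. This forces the goods of $P$ to have nearly integer weights, on which the two agents agree. We then show that, for every $\ell$ in a long range, the goods of $P$ of weight up to about $2\ell$ must have total weight at least about $\ell$.

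Put $t=t_0+\lceil q+r+s-3\nu\rceil$, where $t_0$ is a large absolute integer. Then $q,r,s\in(\nu,\nu+t]$. Until the final count, the constants in $O(\cdot)$ are absolute and independent of $t_0$. We may assume that $q+r+s\le3\nu+\log_3\nu$ and that $\nu$ is large in terms of $t_0$, since otherwise there is nothing to prove. In particular, we may assume $t^7\le\nu$. Set $\delta=t/\nu$, so that $c\le\delta$, and rescale the valuations so that
\[
\lambda w_1(S)=\lambda w_2(S)=s.
\]
This setting is symmetric, so every statement below also holds in mirror image.

\begin{lemma}\label{lem:rigid}
The following estimates hold.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em,itemsep=0.2em]
\item\label{R1} $w_2(g)=1+O(\delta)$ for $g\in R\cup S$, and $w_2(g)\le1+O(\delta)$ for $g\in Q$. Moreover, $\sum_{g\in Q\cup S}(1-w_2(g))^+=O(t)$.
\item\label{R2} $w_2(P)=s-1+O(\delta)$ and $v_2(P\cup R)=w_2(P\cup R)+O(\delta)$.
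\item\label{R3} If $E$ is a subset of $P$ or of $Q$, and $Z$ is a subset of $R$ or of $S$, then
\[
f_2\bigl(((R\cup S)\setminus Z)\cup E\bigr)=1-\lambda w_2(Z)+w_2(E)+O(\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $2$, and write $\doteq$ for equality up to $O(\delta)$. In~\eqref{eq:chainS}, take $h$ lightest and $g,g'$ heaviest. The left end is at least $\lambda(s-1)$ and the right end is at most $(s-2)/\lambda$. These two bounds differ by $((s-1)/\nu-1)/\lambda=O(\delta)$. Hence $w(h)\doteq1$ and $w(g)+w(g')\doteq2$, so every good of $S$ has weight $1+O(\delta)$.

All steps of~\eqref{eq:chainS} are tight up to $O(\delta)$. The first three give
\[
v(S\mid R)\doteq\lambda w(S),\qquad f(R\cup S)\doteq1,\qquad v(P\mid R)\doteq w(P)\doteq s-1,
\]
where we have restored $h$, whose marginals are all $1+O(\delta)$. The fifth step compares a nonpositive value of $f$ with a positive one, so both are $O(\delta)$. Thus $f(P\cup Q)\doteq-1$ and $f(Q\cup S)\doteq1$. Now \eqref{eq:b} gives $w(g)\le1+O(\delta)$ for $g\in Q$, while \eqref{eq:c} and~\eqref{eq:d} give $w(g)\doteq1$ for $g\in R$. By~\eqref{eq:chainQ}, we have $w(Q)\ge\lambda w(R-h)\ge q-O(t)$ for $h\in R$. Together with the bounds on single goods, this proves~\ref{R1}.

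With $g$ heaviest in $Q$, the ends of~\eqref{eq:chainQ} differ by at most $w(Q)(1/\nu-1/q)=O(\delta)$. The third, fourth, and sixth steps give
\[
v(R-h\mid P+h)\doteq w(R-h),\qquad v(R\mid S)\doteq\lambda w(R),\qquad v(Q\mid S)\doteq w(Q).
\]
By submodularity, the first of these implies $v(R)\doteq w(R)$. Adding $v(P\mid R)\doteq w(P)$ proves~\ref{R2}.

For~\ref{R3}, the estimates above and~\eqref{eq:curv} yield
\begin{align*}
v(P\mid R\cup S)&=v(P\mid R)+v(S\mid P\cup R)-v(S\mid R)\ge w(P)-O(\delta),\\
v(Q\mid R\cup S)&=v(Q\mid S)+v(R\mid Q\cup S)-v(R\mid S)\ge w(Q)-O(\delta).
\end{align*}
No marginal exceeds the weight of its good, so $v(E\mid R\cup S)\doteq w(E)$. Submodularity then gives $v(E\mid(R\cup S)\setminus Z)\doteq w(E)$. Likewise, no marginal is below $\lambda$ times the weight, so the estimates for $v(S\mid R)$ and $v(R\mid S)$ imply $v(Z\mid(R\cup S)\setminus Z)\doteq\lambda w(Z)$. Combine these with $f(R\cup S)\doteq1$.
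\end{proof}

From now on, let
\[
J=\nu/t^2,\qquad \Delta=t^3/\nu,\qquad T=t^4 .
\]
We write $a\lesssim b$ for $a\le b+O(\Delta)$, and $a\approx b$ for $|a-b|=O(\Delta)$. We also use a coarser estimate: summing the single-good bounds of~\ref{R1} over $O(J)$ goods incurs an error of $O(1/t)$. Both errors are small when $t_0$ is large.

\begin{lemma}\label{lem:trade}
The following statements hold.
\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=3em,itemsep=0.2em]
\item\label{T1} For each integer $0\le j\le s$, some set $B_j\subseteq S$ of $j$ goods has $\lambda w_1(B_j)\approx\lambda w_2(B_j)\approx j$.
\item\label{T2} There is an additive function $z:2^P\to\mathbb Z_{\ge0}$ with $w_1(E)\approx w_2(E)\approx z(E)$ for all $E\subseteq P$. If $E\subseteq P$, $Z\subseteq S$, and $|Z|=z(E)\le J$, then $\lambda w_1(Z)\gtrsim|Z|$.
\item\label{T3} If $E\subseteq R$, $Z\subseteq Q\cup S$, and $|E|=|Z|$, then $w_1(E)\lesssim\lambda w_1(Z)$.
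\end{enumerate}
\end{lemma}

\begin{proof}
For~\ref{T1}, consider the vectors $\xi\in[0,1]^S$ with $\sum_g\xi_g=j$ and $\sum_g\lambda w_i(g)\xi_g=j$ for $i=1,2$. This polytope contains the constant vector $j/s$. A vertex has at most three fractional coordinates, and their sum is an integer. Round them while preserving the sum. All coefficients are $1+O(\delta)$, so the error is $O(\delta)$.

The other two statements follow from one observation. Let $E$ be a subset of $P$ or of $R$, and let $Z$ be a subset of $Q$ or of $S$. Then
\begin{equation}\label{eq:trade}
\lambda w_2(Z)>w_2(E)\quad\Longrightarrow\quad w_1(E)\le\lambda w_1(Z)-1+O(\delta).
\end{equation}
Indeed, exchange $E$ and $Z$ in the allocation $(Q\cup S,P\cup R)$. The hypothesis makes $f_2$ positive, so $f_1\le0$ by~\eqref{eq:block}. The mirror image of~\ref{R3} gives the conclusion.

For~\ref{T2}, let $E\subseteq P$. By~\ref{R2}, $\lambda w_2(B_0)\le w_2(E)<\lambda w_2(B_s)$. Choose $j$ with $\lambda w_2(B_j)\le w_2(E)<\lambda w_2(B_{j+1})$. Then~\eqref{eq:trade} gives $w_1(E)\lesssim j\lesssim w_2(E)$. The mirror image gives $w_2(E)\lesssim w_1(E)$, so we may set $z(E)=j$. The function $z$ is additive because it is integer-valued and within $O(\Delta)$ of an additive function. For the second assertion, apply~\eqref{eq:trade} to $E$ and $Z+h$, for any $h\in S\setminus Z$.

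For~\ref{T3}, call $(1-w_2(g))^+$ the \emph{shortfall} of $g$. By~\ref{R1}, only $O(t)$ goods of $Z$ have shortfall above $1/4$; make each of them a block. Pack the remaining goods of $Z\cap Q$ and of $Z\cap S$ separately, closing a block once it has $\lfloor J\rfloor$ goods or total shortfall above $1/4$. This produces $O(t^2)$ blocks. Split $E$ into blocks of matching cardinalities. It suffices to prove $w_1(E')\le\lambda w_1(Z')+O(\delta)$ for each matched pair $(E',Z')$.

For singletons, this follows from the mirror image of~\ref{R1}. Any other block $Z'$ has $j\le J$ goods and shortfall at most $1/2$. For $e\in E'$, we then have $\lambda w_2(Z')\ge j-1/2-O(1/t)>w_2(E'-e)$. Apply~\eqref{eq:trade} and add $w_1(e)\le1+O(\delta)$.
\end{proof}

The next lemma is the converse of property~\eqref{eq:small} of the construction.

\begin{lemma}\label{lem:scales}
For every integer $1\le\ell\le J$, the goods $g\in P$ with $z(g)\le2\ell+T$ have total $z$-value at least $\ell-T$.
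\end{lemma}

\begin{proof}
Suppose that the total is at most $\ell-T-1$. This assumption is its own mirror image.

\proofpart{A Pareto-optimal allocation at scale $\ell$.}
Let $H$ consist of the $\ell$ heaviest goods of $S$ under $w_1$. Let $(X,Y)$ be a \PO{} allocation that is at least as good for both agents as $(P\cup Q\cup H,(R\cup S)\setminus H)$. By~\eqref{eq:curv} and~\ref{R3},
\begin{equation}\label{eq:XY}
f_1(X)\ge\lambda w_1(H)\ge\ell,\qquad f_2(Y)\gtrsim1-\lambda w_2(H)=1-\ell+O(1/t).
\end{equation}
Write $X_P=X\cap P$, $Y_S=Y\cap S$, and so on.

The allocation is not \EFone{} and $f_1(X)>0$, so $Y$ is violating for agent~2. Thus every $g\in X$ satisfies
\[
v_2(Y)<v_2(X-g)\le w_2(M)-v_2(Y)-w_2(g).
\]
By \ref{R1}, \ref{R2}, and~\eqref{eq:XY}, we have $w_2(M)\le4\nu+O(t)$ and $v_2(Y)\ge2\nu-\ell-O(t)$. Hence $w_2(g)\le2\ell+O(t)$, and every $g\in X_P$ has $z(g)\le2\ell+T$. Our assumption now gives
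\[
k:=\ell-1-z(X_P)\ge T.
\]

By~\eqref{eq:curv}, $f_1(X)\le f_1(Q\cup S)+w_1(X_P\cup X_R)-\lambda w_1(Y_Q\cup Y_S)$, and $f_1(Q\cup S)\approx1$ by the mirror image of~\ref{R3}. By~\ref{R2}, $f_2(Y)\lesssim w_2(Y)-w_2(P\cup R)$. Combining these bounds with~\eqref{eq:XY} and~\ref{T2}, we obtain
\begin{align}
w_1(X_R)-\lambda w_1(Y_Q\cup Y_S)&\gtrsim k,\label{eq:U1}\\
w_2(X_R)-w_2(Y_Q\cup Y_S)&\lesssim k+\lambda w_2(H)-\ell.\label{eq:U2}
\end{align}
Put $y=|Y_S|$. We claim that
\begin{equation}\label{eq:count}
|X_R|\ge|Y_Q|+y+k,\qquad\text{with equality if }|X_R|<\ell.
\end{equation}
If the inequality failed, we could match all but at most $k-1$ goods of $X_R$ with goods of $Y_Q\cup Y_S$. By~\ref{T3}, the left side of~\eqref{eq:U1} would be at most $k-1+O(1/t)$, which is impossible. If $|X_R|<\ell$, then all sets in~\eqref{eq:U2} have at most $J$ goods. So~\ref{R1} gives $|X_R|-|Y_Q|-y\le k+O(1/t)$, and equality follows.

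\proofpart{Goods that agent 1 cannot spare.}
Let $E\subseteq X$ satisfy $\lambda w_2(E)\ge\ell-1/2$. Then $f_2(Y\cup E)>0$ by~\eqref{eq:XY}, so $f_1(X\setminus E)\le0$ by~\eqref{eq:block}. Therefore
\begin{equation}\label{eq:local}
w_1(E)\ge f_1(X)\ge\lambda w_1(H).
\end{equation}
We use this in two ways.

First, take $E=(X_P\cup R_0)+h$, where $R_0$ consists of $k$ goods of $X_R$ and $h$ is one further good of $X_R\cup X_S$. Such a good exists, since $|X_R|=k$ forces $y=0$. By \ref{T1} and~\ref{T3}, $w_1(R_0)\lesssim k$. Thus
\[
\ell\le\lambda w_1(H)\lesssim z(X_P)+w_1(R_0)+1\lesssim\ell ,
\]
so $\lambda w_1(H)\approx\ell$ and $w_1(R_0)\approx k$. Any set $Z$ of $\ell$ goods of $S$ splits into parts with $z(X_P)$, $k$, and $1$ goods. Applying \ref{T2} to the first part and \ref{T3} to $R_0$ and the second part gives $\lambda w_1(Z)\gtrsim\ell$. Since $w_1(Z)\le w_1(H)$, we have $\lambda w_1(Z)\approx\ell$.

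This extends to smaller sets. If $Z\subseteq S$ has $j<\ell$ goods and $\lambda w_1(Z)=j+e$, then the average of $\lambda w_1$ over the $\ell$-element supersets of $Z$ in $S$ is $\ell+e(s-\ell)/(s-j)$. As $\ell\le s/2$, we get $e\approx0$. Hence
\begin{equation}\label{eq:uniform}
\lambda w_1(Z)\approx|Z|\qquad(Z\subseteq S,\ |Z|\le\ell).
\end{equation}

Second, let $E_j$ consist of the $j$ heaviest goods of $X_R$ under $w_1$, and put $\alpha=\lambda w_1(H)/\ell\ge1$. If $|X_R|\ge\ell$, then \eqref{eq:local} applies to every $\ell$-element subset of $X_R$. Averaging gives, with no error term,
\begin{equation}\label{eq:alpha}
w_1(E_j)\ge\alpha j\qquad\text{for all }j\le|X_R|,\text{ provided }|X_R|\ge\ell .
\end{equation}

\proofpart{Bounds on $S$ and $Q$.}
We claim that
\begin{align}
\lambda w_1(Z)&\lesssim|Z| &&(Z\subseteq S,\ |Z|\le\max\{\ell,y\}),\label{eq:Sbound}\\
\lambda w_1(Z)&\gtrsim|Z| &&(Z\subseteq Q,\ |Z|\le y+T).\label{eq:Qbound}
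\end{align}
For~\eqref{eq:Sbound}, by~\eqref{eq:uniform} we may assume that $j=|Z|$ satisfies $\ell<j\le y$. Then $|X_R|\ge j$ by~\eqref{eq:count}. The choice of $H$, \eqref{eq:alpha}, \ref{T3}, and~\ref{T1} give
\[
\lambda w_1(Z)\le\alpha j\le w_1(E_j)\lesssim\lambda w_1(B_j)\approx j .
\]

For~\eqref{eq:Qbound}, we first check that $w_1(E_{y+k})\gtrsim y+k$. If $|X_R|\ge\ell$, this follows from~\eqref{eq:alpha}. Otherwise $y<\ell$, and $X_R\setminus E_{y+k}$ has exactly $|Y_Q|$ goods by~\eqref{eq:count}. Cancel these goods against $Y_Q$ in~\eqref{eq:U1}, using~\ref{T3}. This leaves $w_1(E_{y+k})\gtrsim k+\lambda w_1(Y_S)\approx k+y$, by~\eqref{eq:uniform}. In both cases, averaging gives $w_1(E_j)\gtrsim j$ for all $j\le y+k$. Now \ref{T3} yields~\eqref{eq:Qbound}.

\proofpart{The contradiction.}
The mirror image of the argument so far produces a second \PO{} allocation and a number $y'$. It proves \eqref{eq:Sbound} and~\eqref{eq:Qbound} with $w_2,R,y'$ in place of $w_1,Q,y$. By symmetry, assume $y\le y'$. Then
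\[
\lambda w_2(H)\lesssim\ell,\qquad\lambda w_2(Y_S)\lesssim y,\qquad\lambda w_2(Z)\gtrsim|Z|\quad(Z\subseteq R,\ |Z|\le y+T).
\]
By~\eqref{eq:count}, $X_R$ contains disjoint sets $Z_1,Z_2,Z_3$ with $|Y_Q|$, $y$, and $k$ goods. The mirror image of~\ref{T3} gives $w_2(Z_1)\gtrsim w_2(Y_Q)$, and the last display gives $w_2(Z_2)\gtrsim w_2(Y_S)$. Splitting $Z_3$ into $\lceil k/T\rceil\le2k/T$ parts of at most $T$ goods gives $w_2(Z_3)\ge k/\lambda-O(k\Delta/T)$. Substituting into~\eqref{eq:U2}, we find $k/\lambda\le k+O(k\Delta/T)$. Therefore
\[
\frac1{2\nu}\le c\le\frac1\lambda-1=O\Bigl(\frac\Delta T\Bigr)=O\Bigl(\frac1{t\nu}\Bigr),
\]
which is false when $t_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $z_1\le\dots\le z_p$ be the $z$-values of the goods of $P$. For $0\le i\le p$, put $\sigma_i=z_1+\dots+z_i$ and $\ell_i=\sigma_i+T+1$. If $\ell_i\le J$, then Lemma~\ref{lem:scales} shows that $i<p$ and $z_{i+1}\le2\ell_i+T\le2\sigma_i+4T$. In that case,
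\[
\sigma_{i+1}+2T\le3(\sigma_i+2T).
\]
Hence there is a first index $i\le p$ with $\ell_i>J$, and it satisfies $J<\sigma_i+2T\le2T\cdot3^p$. This gives $p\ge\log_3\nu-6\log_3t-1$. Since $q+r+s\ge3\nu+t-t_0-1$,
\[
m\ge3\nu+\log_3\nu+(t-6\log_3t)-t_0-2\ge3\nu+\log_3\nu-O(1).\qedhere
\]
\end{proof}

\section{Hardness Just above the Threshold}\label{sec:hardness}

Lemma~\ref{lem:ties} leaves exponentially many ties to be broken at will. We use them to encode a quantified formula without adding any goods. Valuations are given by Boolean circuits, which fits the model of succinct, efficiently evaluable descriptions used in~\cite{Teh26}. The conditions on the valuations are a promise on the input.

\begin{theorem}\label{thm:hardness}
Consider two agents and $m$ goods, with integer-valued, strictly increasing, submodular valuations given by circuits. If the curvature is at most $3/(2m)$, then an \EFone{} and \PO{} allocation exists. For every fixed $\beta>0$, deciding whether one exists is $\Sigma_2^p$-complete on instances of curvature at most $(3/2+\beta)/m$.
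\end{theorem}

\begin{proof}
The first claim is trivial for $m\le1$. Otherwise $c=3/(2m)$ gives $m\le3\nu$, and Theorem~\ref{thm:linear} applies. Membership in $\Sigma_2^p$ is immediate from the definitions. For hardness, we reduce from deciding whether $\exists a\,\forall b\;\psi(a,b)$ holds, where $\psi$ is a Boolean formula and $a,b\in\{0,1\}^d$~\cite{Stockmeyer76}.

\proofpart{Construction.}
Use the instance of Section~\ref{sec:construction} with $n=2d+n_0$, where $n_0\ge8$ is a large constant depending on $\beta$. Set $\mu=1-1/(2n-1)$ and $c=1/(2n-2)$. Then $\varepsilon(n-1)+\gamma n=1+1/(4n-2)$, so \eqref{eq:mu} holds. Since $m=3n+O(\log n)$, we have $c\le(3/2+\beta)/m$. Distinct base values differ by $\Omega(n^{-2})$, and $\mu-\lambda=\Omega(n^{-2})$. The perturbation in Lemma~\ref{lem:ties} is $O(\eta n^2)$, so $\eta=n^{-5}$ suffices.

We define two families of allocations by specifying agent~1's bundle, which always has size $2n-1$.
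\begin{itemize}[itemsep=0.2em]
\item For the \emph{candidate} $C_a$, start from $Q$ together with $n-1$ fixed goods of $S$. For each $i$ with $a_i=1$, replace the $i$th of these $S$-goods by the $i$th good of $R$.
\item For the \emph{blocker} $W_{a,b}$, start from the selected bundle $X_1$. For each position $i$ at which the string $ab$ has a $1$, replace the $i$th good of $Q$ by the $i$th good of $S\setminus X_1$.
\end{itemize}
These allocations are distinct, and both agents have zero loss in all of them. For blockers this uses $\sz{P_1}+2d\le n$. No blocker is \EFone{}, because $X_1$ is violating under $u_1$, and $u_1$ does not distinguish goods of $Q$ from goods of $S$. Every candidate is \EFone{}: agent~2 has the larger bundle, and it becomes the smaller one after deleting a good of size $6$.

Read $a$ as an integer in $[0,2^d-1]$, and put $\theta_a=(2a+1)/2^{d+1}$. At $C_a$, set $(\varphi_1,\varphi_2)=(1+\theta_a,2-\theta_a)$. Call $W_{a,b}$ \emph{active} if $\psi(a,b)$ is false, and in that case give it the same pair increased by $2^{-d-1}$ in both coordinates. All other values of $\varphi_i$ remain as in Section~\ref{sec:construction}. The new values lie in $(1,2]$, so Lemma~\ref{lem:ties} applies. After clearing denominators, circuits for $v_1$ and $v_2$ can be built in polynomial time.

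\proofpart{Correctness.}
The proof of Theorem~\ref{thm:construction} still shows that no selected allocation is \EFone{}. It also shows that every allocation other than a selected one, a candidate, or an active blocker is strictly dominated. So only a candidate can be both \EFone{} and \PO.

Since $u_i(Z)\le\sz Z+\varepsilon n$, an allocation that dominates $C_a$ must have the same bundle sizes and zero losses. Among such allocations, domination is decided by $(\varphi_1,\varphi_2)$. Candidates do not dominate one another, and the pairs $(0,0)$ and $(1,1)$ dominate no candidate. An active blocker $W_{a',b}$ dominates $C_a$ exactly when $|\theta_{a'}-\theta_a|\le2^{-d-1}$, that is, when $a'=a$. Thus $C_a$ is \PO{} if and only if $\psi(a,b)$ holds for all $b$.
\end{proof}

Theorem~\ref{thm:hardness} gives hardness with no zero marginals at all. It concerns two agents, and does not by itself settle the three-agent question left open in~\cite{Teh26}.

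\section{Conclusion}

For two agents with strictly increasing submodular valuations of curvature at most $c$, the smallest instance in which \EFone{} and \PO{} conflict has $3/(2c)+\log_3(1/c)+O(1)$ goods. The known eight-good threshold is the range $c>1-1/\sqrt2$ of this law. For valuations given by circuits, the existence problem passes from trivial to $\Sigma_2^p$-complete at curvature about $3/(2m)$.

It remains open whether the upper bound in~\eqref{eq:explicit} is exact for every $c$. It would also be interesting to know whether coverage valuations attain the same threshold, and how the threshold changes when $k$ goods may be deleted.

\end{document}
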